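# A Short Proof That LLMs Get Lost in Closed-Loop Multi-Turn Conversations

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models often solve a task less reliably when its description is spread over several turns (Laban et al., 2026). Anonymous (2026) explain this with a model that counts its own earlier responses as evidence. Their main theorem states that strong feedback keeps the multi-turn error a fixed distance above the single-turn error in long conversations. We give a simpler, self-contained proof of this theorem with the same constants. The original argument first bounds the probability that a conversation stays wrong forever. We bypass that step: a truncated exponential of the score gap lies below the error indicator, and its expectation never decreases. The proof needs no stopping time, maximal inequality, or infinite-horizon event, and it gives a closed-form positive floor. The same potential then yields the lock-in theorem, and its expectation converges to the exact limiting gap.

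## 1 Introduction

Users of large language models (LLMs) often supply a task piece by piece. Laban et al. (2026) report that this lowers performance by 39% on average compared with supplying the whole task at once. Anonymous (2026), which we call the *source paper*, attribute the loss to feedback. User messages are drawn from the true intent, while model responses are drawn from the current guess. If both count as evidence, a wrong guess can produce its own support.

The central result of the source paper is the *persistent degradation floor* (source Thm. 5.1). Its proof, the only one we know of, passes through a theorem on permanent lock-in (source Thm. 4.1). It stops an exponential supermartingale at the recovery time, bounds the probability of recovery by each horizon, and lets the horizon tend to infinity. It then averages over the state at turn two and proves by contradiction that the average is positive. Appx. A discusses related arguments.

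The floor, however, concerns the error at one turn, so it does not matter whether the model recovered earlier. Let $G_t$ be the score of the truth minus that of its best competitor. For a suitable $\nu>0$, set

$$\Phi_t:=\big(1-e^{\nu G_t}\big)^+,\qquad x^+:=\max\{x,0\}.$$

At a wrong turn, feedback keeps $\Phi_t$ from decreasing in expectation. At a correct turn, $\Phi_t$ is zero and cannot decrease at all. Hence

$$\mathbb P(\text{wrong at turn }T)\ \ge\ \mathbb E\Phi_T\ \ge\ \mathbb E\Phi_2,$$

and the constant in the source theorem is, by definition, the part of $\mathbb E\Phi_2$ that comes from a wrong first guess. Truncating a potential is a classical device for Markov chains. Our observation is that here it makes the lock-in theorem unnecessary. The contributions are:

- **A direct proof of the floor (Secs. 3 and 4).** We prove source Thm. 5.1 in full, and add an explicit lower bound on its constant. Appxs. C and D contain the entire argument, including the required case of Hoeffding's lemma.
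- **Trajectory-level consequences (Sec. 5).** We recover the source results on lock-in, correct-state persistence, and unreliability. We also show that the degradation gap converges and identify its limit. The proof of the floor uses none of these results.

## 2 Closed-Loop Intent Inference

**Intents and scores.** We use the model of the source paper. There are $K$ intents, a positive prior $\pi$, and a true intent $z^\star$. Given a weight $\lambda\ge0$, user shards $U_s$, and model responses $A_s$, the score of $z$ at turn $t$ is

$$S_t(z):=\log\pi(z)+\sum_{s=1}^{t}\log p_{\mathrm U,s}(U_s\mid z)+\lambda\sum_{s=1}^{t-1}\log p_{\mathrm A}(A_s\mid z).$$

The multi-turn estimate $\hat z_t$ maximizes $S_t$. At horizon $T$, the single-turn estimate $\hat z_{\rm single}$ maximizes $S_T$ with $\lambda=0$. Ties are broken uniformly using independent randomness.

**Randomness.** The shards $U_t\sim p_{\mathrm U,t}(\cdot\mid z^\star)$ are independent and do not react to the model. Let $\mathcal F_t$ be generated by $U_1,A_1,\dots,A_{t-1},U_t$ and the first $t$ tie-breaks. Given $\mathcal F_t$, the next two messages are independent, with

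$$U_{t+1}\sim p_{\mathrm U,t+1}(\cdot\mid z^\star),\qquad A_t\sim p_{\mathrm A}(\cdot\mid\hat z_t).$$

**Technical assumptions.** Write

$$\kappa_t(z):=\mathrm{KL}\big(p_{\mathrm U,t}(\cdot\mid z^\star)\,\|\,p_{\mathrm U,t}(\cdot\mid z)\big),\qquad D(w\|z):=\mathrm{KL}\big(p_{\mathrm A}(\cdot\mid w)\,\|\,p_{\mathrm A}(\cdot\mid z)\big).$$

The following assumptions hold throughout. The source paper makes all three.

**Assumption 2.1** (Initial ambiguity)**.** Almost surely, the maximizers of $S_1$ form a fixed set of $m\ge2$ intents that contains $z^\star$.

**Assumption 2.2** (Informative shards)**.** Over $t\ge2$ and $z\ne z^\star$, the divergences $\kappa_t(z)$ have infimum $\underline\kappa>0$ and supremum $\overline\kappa<\infty$.

**Assumption 2.3** (Bounded evidence)**.** For $p_{\mathrm A}$ and every $p_{\mathrm U,t}$, the log-likelihood ratio between any two intents has absolute value at most $M$.

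**Margins.** Define the margins, the leader gap, and the error event by

$$\Delta_t(z):=S_t(z^\star)-S_t(z),\qquad G_t:=\min_{z\ne z^\star}\Delta_t(z),\qquad W_t:=\{\hat z_t\ne z^\star\}.$$

Since $\hat z_t$ maximizes the score,

$$G_t=\Delta_t(\hat z_t)\le0\ \text{ on }W_t,\qquad G_t\ge0\ \text{ off }W_t.\tag{1}$$

Assump. 2.1 gives $\Delta_1(z)\ge0$ for all $z$, and $\mathbb P(W_1)=1-\frac1m$.

## 3 The Effect of One Turn of Evidence

The conditional mean of $\Delta_{t+1}(z)-\Delta_t(z)$ given $\mathcal F_t$ is

$$d_t(z):=\kappa_{t+1}(z)+\lambda\big[D(\hat z_t\|z)-D(\hat z_t\|z^\star)\big].\tag{2}$$

Put $v:=M^2(1+\lambda^2)$.

**Lemma 3.1** (One-turn bound)**.** *For $t\ge1$, $z\ne z^\star$, and $\theta\in\mathbb R$,*

$$\mathbb E\big[e^{\theta\Delta_{t+1}(z)}\mid\mathcal F_t\big]\le e^{\theta d_t(z)+\theta^2v/2}\,e^{\theta\Delta_t(z)}.$$

**Proposition 3.2** (Single-turn error)**.** *For every $T\ge2$,*

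$$\mathbb P(\hat z_{\rm single}\ne z^\star)\le(K-1)\exp\Big(-\frac{(T-1)\underline\kappa^2}{2M^2}\Big).$$

See Appx. C for the proofs. Both are standard estimates (Hoeffding, 1963) that the source paper also uses.

## 4 Persistent Degradation from a Monotone Potential

**The strong-feedback regime.** Let $\alpha_{\rm err}:=\min_{z\ne z^\star}D(z\|z^\star)$. When $\lambda\alpha_{\rm err}>\overline\kappa$, define

$$h:=\lambda\alpha_{\rm err}-\overline\kappa,\qquad \nu:=\frac{2h}{v},\qquad \rho:=e^{-h^2/(2v)}<1.$$

With $\Phi_t=(1-e^{\nu G_t})^+$, the constant in source Eq. (6) is exactly

$$p_{\rm lock}(\lambda)=\mathbb E[\Phi_2\mid W_1].$$

**Theorem 4.1** (Degradation floor; source Thm. 5.1)**.** *If $\lambda\alpha_{\rm err}>\overline\kappa$, then $p_{\rm lock}(\lambda)\ge1-\rho>0$, and for all $T\ge2$,*

$$\mathbb P(\hat z_T\ne z^\star)-\mathbb P(\hat z_{\rm single}\ne z^\star)\ \ge\ \Big(1-\frac1m\Big)p_{\rm lock}(\lambda)-(K-1)\exp\Big(-\frac{(T-1)\underline\kappa^2}{2M^2}\Big).\tag{3}$$

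*In particular, the lower limit of the left side as $T\to\infty$ is at least $(1-\frac1m)p_{\rm lock}(\lambda)>0$.*

See Appx. D for the proof. The source paper shows that $p_{\rm lock}(\lambda)$ is positive but leaves it as an expectation over the law of $G_2$. The bound $1-\rho$ gives a floor in terms of the model constants alone: for all $T\ge2$,

$$\mathbb P(\hat z_T\ne z^\star)\ge\Big(1-\frac1m\Big)\left[1-\exp\Big(-\frac{(\lambda\alpha_{\rm err}-\overline\kappa)^2}{2M^2(1+\lambda^2)}\Big)\right].$$

## 5 Lock-In, the Limiting Gap, and Unreliability

The proof of Thm. 4.1 never examines a whole trajectory. The source results about persistent trajectories nevertheless follow with little extra work. See Appx. E for the proofs.

**Wrong trajectories.** The potential $\Phi_t$ is also a lower bound on the conditional probability of never recovering.

**Theorem 5.1** (Lock-in; source Thm. 4.1)**.** *Suppose $\lambda\alpha_{\rm err}>\overline\kappa$. Fix $t_0$ and let $t_{\rm rec}:=\inf\{t>t_0:\hat z_t=z^\star\}$. Wherever $G_{t_0}=-\delta<0$,*

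$$\mathbb P(t_{\rm rec}=\infty\mid\mathcal F_{t_0})\ge1-e^{-\nu\delta}.$$

*Moreover, $G_t\to-\infty$ almost surely on $\{t_{\rm rec}=\infty\}$.*

**The limiting gap.** The next statement is not in the source paper. It shows that replacing the error indicator by $\Phi_T$ loses nothing in the limit.

**Corollary 5.2** (Exact limit)**.** *Suppose $\lambda\alpha_{\rm err}>\overline\kappa$. Almost every conversation is eventually always correct or eventually always wrong, and*

$$\lim_{T\to\infty}\big[\mathbb P(\hat z_T\ne z^\star)-\mathbb P(\hat z_{\rm single}\ne z^\star)\big]=\mathbb P(G_t\to-\infty)=\sup_t\mathbb E\Phi_t.$$

**Correct trajectories.** A second truncated potential bounds the error from above. Let $\alpha_{\rm true}:=\min_{z\ne z^\star}D(z^\star\|z)$ and $\mu:=2(\underline\kappa+\lambda\alpha_{\rm true})/v$.

**Theorem 5.3** (Persistence and unreliability; source Thms. 4.3 and 5.2)**.** *For every $\lambda\ge0$ and $t_0\ge1$,*

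$$\mathbb P(\hat z_t=z^\star\text{ for all }t\ge t_0\mid\mathcal F_{t_0})\ge1-(K-1)e^{-\mu G_{t_0}}.\tag{4}$$

*Suppose also that $\lambda\alpha_{\rm err}>\overline\kappa$, and that some $\gamma>0$ satisfies $r_\gamma:=\mathbb P(G_2\ge\gamma\mid W_1^c)>0$ and $(K-1)e^{-\mu\gamma}<1$. Put*

$$q_L:=\Big(1-\frac1m\Big)p_{\rm lock}(\lambda),\qquad q_U:=1-\frac{r_\gamma}{m}\big[1-(K-1)e^{-\mu\gamma}\big].$$

*Then for all $T\ge2$ we have $0<q_L\le\mathbb P(W_T)\le q_U<1$ and*

$$\mathrm{Var}(\mathbf 1_{W_T})\ge\min\{q_L(1-q_L),\,q_U(1-q_U)\}>0.$$

## 6 Conclusion

The degradation floor follows from the monotonicity of one sequence, $\mathbb E\Phi_t$. Its second term is at least the floor of the source paper, its $T$-th term is at most the error at turn $T$, and its limit is the long-run gap between the two protocols.

## A Related Work

**Multi-turn degradation.** Liu et al. (2026) trace the failures found by Laban et al. (2026) to intent mismatch, and Lin et al. (2026) study premature commitment to one reading of a task. The closest work is the source paper. We take from it the model, the statements marked as source theorems, the exponents $\nu$ and $\mu$, and the comparison of $G_{t+1}$ with the margin against the current leader. We use none of its results without proof.

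**Self-confirming beliefs.** Rabin and Schrag (1999) show that confirmatory bias can leave an agent nearly certain of a false hypothesis despite unlimited data. Frick et al. (2023) study misspecified learning through powers of likelihood ratios that are locally supermartingales. The quantity $e^{\nu G_t}$ plays the same role at wrong turns.

**Drift and ruin.** The bound $e^{-\nu\delta}$ is a form of Lundberg's ruin inequality (see Grandell, 1991), and exponential potentials are the basis of the drift analysis of Hajek (1982). Lengler and Steger (2016) and Doerr (2020) give short proofs of negative drift theorems. Their bounds sum over time and weaken as the horizon grows, whereas the floor must hold uniformly in $T$. Bounded, truncated potentials come from transience criteria for Markov chains (Foster, 1953; Meyn and Tweedie, 2009, Ch. 8). The telescoping sum and the sum of exponentials in Appx. E are also standard; see Lengler and Steger (2016, Thm. 1) and Doerr (2020), respectively. We claim no novelty for these devices.

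## B Discussion

**What is simpler.** The two proofs of the floor share the one-turn estimate at wrong turns and the single-turn bound. They differ as follows.

| Task | Source paper | This paper |
|---|---|---|
| Handle correct turns | Stop at the recovery time | $\Phi_t=0\le\Phi_{t+1}$ |
| Reach turn $T$ | Bound recovery by turn $n$, let $n\to\infty$, average over turn two | $\mathbb E\Phi_T\ge\mathbb E\Phi_2$ |
| Show $p_{\rm lock}>0$ | Recompute the first drift, argue by contradiction, integrate | Halve the exponent, which gives an explicit bound |

Quoting Ville's maximal inequality would shorten the source proof, but it would keep the stopped process and move the hitting argument into the citation. Appx. D needs neither.

The source paper also uses Azuma's inequality and the Borel–Cantelli lemma to show $G_t\to-\infty$, a claim that neither proof of the floor requires. Appx. E replaces both tools by one telescoping sum.

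**Scope.** Our results concern the formal model. They add no evidence on how closely deployed LLMs follow it, and they leave the boundary case $\lambda\alpha_{\rm err}=\overline\kappa$ of the floor open.

## C Proofs for Section 3

### C.1 Proof of Lemma 3.1

For a random variable with $|X|\le M$, let $\psi(\theta):=\log\mathbb Ee^{\theta X}$. Then $\psi(0)=0$, $\psi'(0)=\mathbb EX$, and

$$\psi''(\theta)=\frac{\mathbb E[X^2e^{\theta X}]}{\mathbb E[e^{\theta X}]}-\psi'(\theta)^2\le M^2.$$

Hence $\psi(\theta)\le\theta\,\mathbb EX+\theta^2M^2/2$.

Given $\mathcal F_t$, the increment of $\Delta_t(z)$ is $X+\lambda Y$, where $X$ and $Y$ are the log-likelihood ratios of $U_{t+1}$ and $A_t$. They are conditionally independent and bounded by $M$. Apply the inequality to $X$ at $\theta$ and to $Y$ at $\lambda\theta$, and add. ∎

### C.2 Proof of Proposition 3.2

Take $\lambda=0$, so that $v=M^2$ and $d_t(z)\ge\underline\kappa$. Starting from $\Delta_1(z)\ge0$, apply Lem. 3.1 $T-1$ times with $\theta=-\underline\kappa/M^2$:

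$$\mathbb P(\Delta_T(z)\le0)\le\mathbb Ee^{\theta\Delta_T(z)}\le e^{-(T-1)\underline\kappa^2/(2M^2)}.$$

A single-turn error requires $\Delta_T(z)\le0$ for one of the $K-1$ wrong intents. ∎

## D Proofs for Section 4

### D.1 Proof of Theorem 4.1

**Step 1: One wrong turn.** Fix $w\ne z^\star$ and work on $\{\hat z_t=w\}\in\mathcal F_t$. There $G_t=\Delta_t(w)$ by (1), and $d_t(w)\le-h$ by (2). Also $G_{t+1}\le\Delta_{t+1}(w)$. So for $\theta>0$, Lem. 3.1 gives

$$\mathbb E\big[e^{\theta G_{t+1}}\mid\mathcal F_t\big]\le e^{-\theta h+\theta^2v/2}\,e^{\theta G_t}\qquad\text{on }W_t.\tag{5}$$

The first factor on the right equals $1$ at $\theta=\nu$ and $\rho$ at $\theta=\nu/2$.

**Step 2: Monotonicity.** On $W_t$, (5) and (1) give

$$\mathbb E[\Phi_{t+1}\mid\mathcal F_t]\ge1-\mathbb E\big[e^{\nu G_{t+1}}\mid\mathcal F_t\big]\ge1-e^{\nu G_t}=\Phi_t.$$

Off $W_t$, (1) gives $\Phi_t=0\le\Phi_{t+1}$. Thus $\mathbb E\Phi_t$ is nondecreasing. Since $0\le\Phi_T\le\mathbf 1_{W_T}$, for $T\ge2$ we get

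$$\mathbb P(W_T)\ge\mathbb E\Phi_T\ge\mathbb E\Phi_2\ge\mathbb E[\Phi_2\mathbf 1_{W_1}]=\Big(1-\frac1m\Big)p_{\rm lock}(\lambda).\tag{6}$$

Subtracting the bound of Prop. 3.2, which tends to zero, proves (3) and the bound on the lower limit.

**Step 3: Positivity.** For $y\ge0$ we have $(1-y^2)^+\ge1-y$. Take $y=e^{\nu G_2/2}$ and use (5) at $t=1$, where $G_1\le0$ on $W_1$:

$$p_{\rm lock}(\lambda)\ge1-\mathbb E\big[e^{\nu G_2/2}\mid W_1\big]\ge1-\rho>0.\qquad∎$$

## E Proofs for Section 5

**Lemma E.1** (Persistence)**.** *Let $V_t$ be an $(\mathcal F_t)$-submartingale with $0\le V_t\le\mathbf 1_{E_t}$, where $E_t\in\mathcal F_t$. Then $\mathbb P\big(\bigcap_{t\ge t_0}E_t\mid\mathcal F_{t_0}\big)\ge V_{t_0}$.*

*Proof.* Let $B_t:=E_{t_0}\cap\dots\cap E_t$. Since $V_{t+1}$ vanishes off $E_{t+1}$, we have $\mathbf 1_{B_{t+1}}V_{t+1}=\mathbf 1_{B_t}V_{t+1}$. Therefore $\mathbf 1_{B_t}V_t$ is a submartingale for $t\ge t_0$, and

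$$\mathbb P(B_T\mid\mathcal F_{t_0})\ge\mathbb E[\mathbf 1_{B_T}V_T\mid\mathcal F_{t_0}]\ge V_{t_0}.$$

Let $T\to\infty$. ∎

### E.1 Proof of Theorem 5.1

**Step 1: Non-recovery.** By Step 2 of Appx. D.1, Lem. E.1 applies with $V_t=\Phi_t$ and $E_t=W_t$. Where $G_{t_0}=-\delta$, its lower bound is $1-e^{-\nu\delta}$.

**Step 2: Divergence.** Let $\widetilde\Phi_t:=(1-e^{\nu G_t/2})^+$. Then

$$\mathbb E[\widetilde\Phi_{t+1}\mid\mathcal F_t]\ge\widetilde\Phi_t+(1-\rho)\,e^{\nu G_t/2}\mathbf 1_{W_t}.$$

On $W_t$ this follows from (5) at $\theta=\nu/2$, and off $W_t$ the right side is zero. Take expectations and sum over $t$. Since $0\le\widetilde\Phi_t\le1$,

$$\mathbb E\sum_{t\ge1}e^{\nu G_t/2}\mathbf 1_{W_t}\le\frac1{1-\rho}.$$

The series is therefore finite almost surely, so

$$e^{\nu G_t/2}\mathbf 1_{W_t}\to0\quad\text{almost surely}.\tag{7}$$

On $\{t_{\rm rec}=\infty\}$ the indicator equals one for all $t>t_0$, and hence $G_t\to-\infty$. ∎

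### E.2 Proof of Corollary 5.2

Each margin, and hence $G_t$, changes by at most $L:=(1+\lambda)M$ per turn. By (7), almost surely every sufficiently late wrong turn has $G_t<-L$. Then $G_{t+1}<0$, so the next turn is wrong too. Thus $\mathbf 1_{W_t}$ is eventually constant.

If its final value is one, (7) gives $G_t\to-\infty$ and $\Phi_t\to1$. If its final value is zero, then eventually $G_t\ge0$ and $\Phi_t=0$. So $\mathbf 1_{W_t}$ and $\Phi_t$ both converge almost surely to the indicator of $\{G_t\to-\infty\}$. The claim follows from bounded convergence, the monotonicity of $\mathbb E\Phi_t$, and Prop. 3.2. ∎

### E.3 Proof of Theorem 5.3

**Step 1: A potential for correct turns.** Let

$$\Psi_t:=\Big(1-\sum_{z\ne z^\star}e^{-\mu\Delta_t(z)}\Big)^+\ \ge\ 1-(K-1)e^{-\mu G_t}.$$

On $W_t$ some margin is nonpositive, so $0\le\Psi_t\le\mathbf 1_{W_t^c}$. Wherever $\Psi_t>0$, the estimate is correct, and (2) gives $d_t(z)\ge\underline\kappa+\lambda\alpha_{\rm true}=\mu v/2$ for every $z\ne z^\star$. Applying Lem. 3.1 to each term with $\theta=-\mu$ yields $\mathbb E[\Psi_{t+1}\mid\mathcal F_t]\ge\Psi_t$ there. Wherever $\Psi_t=0$, this inequality is automatic. Lem. E.1 with $E_t=W_t^c$ now proves (4).

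**Step 2: Two-sided bounds.** For $T\ge2$,

$$\mathbb P(W_T^c)\ge\mathbb E\Psi_T\ge\mathbb E\Psi_2\ge\mathbb P(W_1^c,\ G_2\ge\gamma)\big[1-(K-1)e^{-\mu\gamma}\big]=1-q_U>0.$$

Eq. (6) and Thm. 4.1 give $\mathbb P(W_T)\ge q_L>0$. The variance bound follows because the concave function $q(1-q)$ attains its minimum over $[q_L,q_U]$ at an endpoint. ∎
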